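# SEAL: Sampled-Equilibrium Alignment with the Optimal Number of Fine-Tuning Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences come from a reward, one run of KL-regularized fine-tuning aligns a language model. Under general preferences the target is a Nash policy, and self-play methods such as COMAL chain many such runs. We determine how many are needed. Suppose that $N$ responses are sampled after each run, and that the final policy must win at rate $1/2-\varepsilon$ against every policy within KL divergence $D$ of the initial model. For $N$ ranging from polynomial to exponential size, the optimal number of runs is
$$\Theta\!\left(D\,/\,(\varepsilon\log N)^{2/3}\right),$$
with absolute constants and no dependence on the number of possible responses. Earlier reductions to fine-tuning use at least order $D/\varepsilon$ runs. The upper bound is attained by the last iterate of **S**ampled-**E**quilibrium **Al**ignment (SEAL), which trains the model against an equilibrium of the small game formed by its own samples. The lower bound holds even for algorithms that know the preference model and may use arbitrary rewards. For smaller $N$, we determine the trade-off between runs and samples up to logarithmic factors.

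## 1 Introduction

Human preferences can be cyclic, in which case no reward function represents them. A standard remedy is to seek a Nash policy of the zero-sum game whose payoff is the win rate (Dudík et al., 2015; Munos et al., 2024; Swamy et al., 2024). Such a policy wins at least half of the time against every competitor.

Liu et al. (2024) observed that PPO, GRPO, DPO, IPO and their relatives can all be read as implementations of one primitive, the entropic Prox operator. Their meta-algorithm COMAL calls this primitive repeatedly, and its last iterate converges asymptotically to a Nash policy. In this view, alignment with general preferences is a reduction to ordinary fine-tuning. Each call is a training run, and its result can only be inspected by sampling.

The cost of this reduction has remained unknown. The quantitative bound of Liu et al. is $\tilde O(\varepsilon^{-2})$ calls. Optimistic and extragradient methods need $\tilde O(\varepsilon^{-1})$ (Rakhlin and Sridharan, 2013; Cen et al., 2021; Zhou et al., 2025). Faster algorithms for matrix games exist (Karmarkar et al., 2026), but they perform linear algebra on vectors indexed by all responses.

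**Question:** How many fine-tuning runs, and how many sampled responses, does it take to solve the alignment game?

**Our Contributions:**

*An accelerated last iterate.* SEAL reaches accuracy $\varepsilon$ after $O(D/(\varepsilon\log N)^{2/3})$ calls (Theorem 1). Every reward it uses is a multiple of a win rate against responses already sampled. For the game with KL regularization $\tau$, it reaches error $\delta$ in $O(D^{1/3}\tau^{-2/3}+\log(1/\delta))$ calls (Theorem 2), whereas extragradient methods use $O(\tau^{-1}\log(D/\delta))$.

*No extra samples.* With a different output rule, SEAL uses $O(D/\varepsilon^{2/3})$ calls and $\tilde O(D/\varepsilon^2)$ samples in total, with no assumption on the game (Theorem 3).

*Matching lower bounds.* The number of calls in Theorem 1 is optimal up to a constant, jointly in $\varepsilon$, $D$ and $N$. Every algorithm also needs $\Omega(D/\varepsilon^2)$ samples (Theorem 4).

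## 2 Background

We fix an instruction and omit it from the notation. The response set $\mathcal Y$ is finite but arbitrarily large. A preference model satisfies $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$, so
$$A(y,y'):=\mathbb P(y\succ y')-\tfrac12$$
is skew-symmetric with entries in $[-\frac12,\frac12]$. For signed measures $p,v$, write $Av(y)=\sum_{y'}A(y,y')v(y')$ and $J(p,v)=\langle p,Av\rangle$.

Let $\Pi$ be the set of policies supported within the support of the initial policy $\pi_{\rm init}$. A policy $\pi^\star\in\Pi$ is a *Nash policy* if $J(\pi,\pi^\star)\le0$ for all $\pi\in\Pi$. Throughout, $D\ge1$, and $C,c$ denote positive absolute constants that may change between occurrences.

**Definition 1.** A policy $\hat\pi\in\Pi$ is *$(\varepsilon,D)$-Nash* if $J(\pi,\hat\pi)\le\varepsilon$ whenever $\mathrm{KL}(\pi\|\pi_{\rm init})\le D$.

**Assumption 1.** Some Nash policy satisfies $\mathrm{KL}(\pi^\star\|\pi_{\rm init})\le D$.

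This Nash policy need not be unique or have full support. If $\pi_{\rm init}\ge e^{-D}$ on its support, Assumption 1 is automatic and Definition 1 covers every competitor in $\Pi$.

### 2.1 Alignment with a Prox Oracle

The Prox operator is
$$\mathrm{Prox}(\nu,g)=\arg\max_\pi\{\mathbb E_\pi g-\mathrm{KL}(\pi\|\nu)\}\ \propto\ \nu e^{g}.$$

**Definition 2.** In one *call*, an algorithm chooses a reward $g:\mathcal Y\to\mathbb R$ and receives $N$ independent samples from $\mathrm{Prox}(\pi_{\rm init},g)$. It has no other access to $\pi_{\rm init}$, and it may evaluate $\mathbb P$ freely. It outputs either $\mathrm{Prox}(\pi_{\rm init},g)$ for a final reward $g$, or a lottery over the responses it has received.

Let $T^\star(\varepsilon,D,N)$ be the least number of calls with which some algorithm, on every instance satisfying Assumption 1, outputs an $(\varepsilon,D)$-Nash policy with probability at least $2/3$.

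Reference-policy updates are covered, because $\mathrm{Prox}(\mathrm{Prox}(\nu,g),g')=\mathrm{Prox}(\nu,g+g')$.

## 3 An Optimal Meta-Algorithm for Alignment

**Theorem 1.** Let $\varepsilon\le 1/C$.

(a) If $(D/\varepsilon)^6\le N\le\exp(\min\{D/C,\,1/\varepsilon\})$, then
$$T^\star(\varepsilon,D,N)=\Theta\!\left(\frac{D}{(\varepsilon\log N)^{2/3}}\right).$$
The last iterate of SEAL attains this bound with probability at least $1-1/N$.

(b) For every $N\ge1$ with $D\ge C\log(ND/\varepsilon)$,
$$T^\star(\varepsilon,D,N)=\tilde\Theta\!\left(\frac{D}{\varepsilon^{2/3}}+\frac{D}{N\varepsilon^2}\right),$$
where $\tilde\Theta$ hides powers of $\log(ND/\varepsilon)$.

### 3.1 SEAL

Fix $\tau\ge0$. The state of SEAL is a *pool* $z$: a nonnegative measure on previously sampled responses, whose total mass $|z|$ satisfies $\tau|z|\le1$. The current policy is $\pi_z:=\mathrm{Prox}(\pi_{\rm init},Az)$. For an opponent policy $w$ and a step $s\ge 0$ with $s\tau\le1$, define
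$$g_w:=Aw-\tau Az,\qquad z\oplus_s w:=(1-s\tau)z+sw .$$
Then $|g_w|\le1$, the measure $z\oplus_sw$ is again a pool, and $\pi_{z\oplus_sw}=\mathrm{Prox}(\pi_z,sg_w)$.

Up to a constant, $g_w$ equals $\mathbb P(\cdot\succ w)-\tau\log(\pi_z/\pi_{\rm init})$. The choice $w=\pi_z$ therefore gives the mirror descent step used inside COMAL. SEAL changes the opponent. It starts from $z=0$ and repeats the following round, which makes at most two calls.

> **Algorithm 1: One round of SEAL**
>
> **Input:** pool $z$, radius $r$, maximal step $\eta$.
>
> 1. Draw $N$ responses from $\mu=\pi_z$, with empirical distribution $\hat\mu$. Put $\hat a:=g_{\hat\mu}-\mathbb E_{\hat\mu}g_{\hat\mu}$. Call $y\in\mathcal Y$ a *challenger* if $\hat a(y)>8r$.
> 2. If the batch contains a challenger $y$, **return** $z\oplus_r\mathbf 1_y$, where $\mathbf 1_y$ is the point mass at $y$.
> 3. Let $w_s$ solve $w_s=\mathrm{Prox}(\hat\mu,sg_{w_s})$. Take the largest $s\in[0,\eta]$ with $\mathrm{KL}(w_s\|\hat\mu)\le r^2$. Set $w=w_s$ and $z'=z\oplus_sw$.
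> 4. Draw $N$ responses from $\mu'=\pi_{z'}$. If this batch contains a challenger $y$, **return** $z\oplus_r\mathbf 1_y$. Otherwise **return** $z'$.

The policy $w_s$ is the equilibrium of a regularized game on at most $N$ responses. Finding it requires no fine-tuning.

**Why the round makes progress.** In line 3, the probability of any non-challenger grows by a factor of at most about $e^{10\eta r}$. A batch of size $N$ remains representative under growth by a small power of $N$, so we can afford $\eta r\asymp\log N$. The step then behaves like an exact proximal point step, unless it promotes a challenger that the first batch missed. Line 4 detects this. A challenger beats the current policy by a wide margin, so a short step against it is itself productive.

Each round thus either spends order $r^2$ of a potential of size $D$, or takes a full step $\eta$ toward a total step length of $D/\varepsilon$. Balancing $D/r^2$ with $D/(\varepsilon\eta)$ gives Theorem 1(a).

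### 3.2 Convergence Guarantees

For $\tau>0$, let $u=\mathrm{Prox}(\pi_{\rm init},Au/\tau)$ be the equilibrium of the KL-regularized game.

**Theorem 2 (last iterate).** Let $D\ge3$, $\delta\in(0,1)$ and $\mathrm{KL}(u\|\pi_{\rm init})\le D$. Suppose that $N\ge C\max\{(\tau\delta)^{-2},\delta^{-3}\}$ and $\tau D\log N\le1$. With the deterministic schedule of Appendix B.4, SEAL stops after
$$O\!\left(\frac{D^{1/3}}{(\tau\log N)^{2/3}}+\log\frac1\delta\right)$$
rounds. With probability at least $1-1/N$, its last iterate satisfies $\mathrm{KL}(u\|\pi_z)\le\delta$.

The schedule shrinks the radius and lengthens the step as the error falls. This is why the last iterate costs no extra logarithmic factor in Theorem 1(a).

With $\tau=0$, line 3 is a COMAL iteration solved on a sample. The normalized pool is then a good policy, and much smaller batches suffice.

**Theorem 3 (few samples).** Let $\varepsilon\le1$. Run SEAL for $\lceil4D/\varepsilon^{2/3}\rceil$ rounds with $\tau=0$, $r=\varepsilon^{1/3}$, $\eta=1/r$ and a suitable batch size $N_0=O(\varepsilon^{-4/3}\log^3(2D/\varepsilon))$. In every game, $z/|z|$ is $(\varepsilon,D)$-Nash with probability at least $0.9$.

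**Remark (inexact fine-tuning).** Suppose that each of $T$ calls samples from a policy within total variation $\zeta$ of the requested one. Coupling the samples shows that the failure probability grows by at most $NT\zeta$. The same error in the output policy changes its win rates by at most $\zeta$. Inverse-polynomial accuracy therefore suffices when $N$ is polynomial.

### 3.3 Optimality

**Theorem 4.** Let $\varepsilon\le1/C$, $\ell=\log(ND/\varepsilon)$ and $D\ge C\ell$. Suppose that an algorithm makes
$$T\le c\,\max\left\{\frac{D}{\max\{(\varepsilon\ell)^{2/3},\,\varepsilon\ell\}},\ \frac{D}{N\varepsilon^2}\right\}$$
calls. Then there is an instance, with $\pi_{\rm init}\ge e^{-D}$ on its support, on which the output is $(\varepsilon,D)$-Nash with probability at most $0.6$. The preference model depends only on $\varepsilon,D,N$ and may be revealed to the algorithm.

The instance hides a chain of about $(\ell/\varepsilon^2)^{1/3}$ rare responses in the initial model. Decoys force the algorithm to find them in order. Random initial probabilities make each discovery cost about $D/\ell$ calls.

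## 4 Conclusion

Moving from rewards to general preferences raises the worst-case cost of alignment from one fine-tuning run to $\Theta(D/(\varepsilon\log N)^{2/3})$ runs. The optimal method keeps the usual self-play update. Its gain comes from using the comparisons within a batch to choose the next opponent.

## A Related Work

**Self-play through Prox calls.** The table lists the number of calls needed for an $(\varepsilon,D)$-Nash policy. The earlier bounds are stated for exact win rates.

| Method | Calls | Iterate |
|---|---|---|
| Multiplicative weights, SPPO (Wu et al., 2024) | $O(D/\varepsilon^2)$ | average |
| COMAL with fixed regularization (Liu et al., 2024) | asymptotic | last |
| Mirror-Prox and optimism (Nemirovski, 2004; Rakhlin and Sridharan, 2013) | $O(D/\varepsilon)$ | average |
| Regularized extragradient (Cen et al., 2021; Zhou et al., 2025) | $O((D/\varepsilon)\log(D/\varepsilon))$ | last |
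| **SEAL**, optimal in the range of Theorem 1(a) | $O(D/(\varepsilon\log N)^{2/3})$ | last |

Our anchored update is that of Sokota et al. (2023) and Zhang et al. (2025). Tiapkin et al. (2025) analyze proximal point steps for the anchored game.

**The exponent $2/3$.** Tying the proximal step to the distance moved is an idea of Monteiro and Svaiter (2012). It underlies ball acceleration for maximum losses and games (Carmon et al., 2021, 2024). The rule in line 3 is a sampled form of the KL movement condition of Karmarkar et al. (2025).

Karmarkar et al. (2026) solve matrix games with $\varepsilon^{-2/3}\,\mathrm{polylog}(|\mathcal Y|/\varepsilon)$ matrix-vector products by maintaining explicit models of the matrix. Kornowski and Shamir (2026) prove a nearly matching lower bound. These results concern a different oracle. In particular, their hard games have polynomially many strategies, all of which one large batch would reveal.

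**Sampling in games.** Given Gibbs samples, Grigoriadis and Khachiyan (1995) use $\tilde O(\varepsilon^{-2})$ rounds, and Gao et al. (2023) use $\tilde O(\varepsilon^{-1})$. Solving a sampled subproblem and then reweighting goes back to Clarkson (1995). Assadi (2024) obtains $O(\varepsilon^{-1}\log n)$ rounds for matching in this way. Hosseini et al. (2026) play the equilibrium of a single batch, whose size is proportional to a coverage coefficient that can be $e^D$.

**Lower bound techniques.** Chains of differences are classical, and Carmon et al. (2021) hide such a chain among many losses. Our count of near-maximal scores is inspired by the random-shift argument of Miller et al. (2013).

## B Convergence of SEAL

In this appendix we restrict $\mathcal Y$ to the support of $\pi_{\rm init}$.

### B.1 The Potential

**Lemma 1.** For a policy $\nu$, a function $h$ and $s\ge0$, the equation $w=\mathrm{Prox}(\nu,s(Aw+h))$ has a unique solution, which is continuous in $s$.

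*Proof.* Brouwer's theorem gives existence. Two solutions satisfy $\mathrm{KL}(w\|w')+\mathrm{KL}(w'\|w)=sJ(w-w',w-w')=0$. Uniqueness and compactness give continuity. ∎

Thus $u$ and line 3 are well defined, and $s<\eta$ in line 3 implies $\mathrm{KL}(w\|\hat\mu)=r^2$. Since $\mathbb E_uAu=0$, the equation defining $u$ reads
$$\tau\log(u/\pi_{\rm init})=Au+\tau\mathrm{KL}(u\|\pi_{\rm init}).\tag{1}$$
Averaging under a policy $\pi$ gives
$$J(\pi,u)=\tau\big[\mathrm{KL}(\pi\|\pi_{\rm init})-\mathrm{KL}(\pi\|u)-\mathrm{KL}(u\|\pi_{\rm init})\big].\tag{2}$$

Let $F(z)=\log\mathbb E_{\pi_{\rm init}}e^{Az}$. Define $\Psi(z)=\mathrm{KL}(u\|\pi_z)$ if $\tau>0$, and $\Psi(z)=F(z)$ if $\tau=0$. When $\tau=0$, all terms and events involving $u$ below are omitted.

**Lemma 2.** With $\mu=\pi_z$,
$$\Psi(z\oplus_sw)=(1-s\tau)\Psi(z)+\log\mathbb E_\mu e^{sg_w}-s\,\mathbb E_wg_w+s\tau\,\mathbb E_w\log\frac u\mu .$$

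*Proof.* We have $F(z\oplus_sw)-F(z)=\log\mathbb E_\mu e^{sg_w}$ and $\mathbb E_wg_w=-\tau\mathbb E_wAz$. This proves the case $\tau=0$.

For $\tau>0$, use $\Psi(z)=\mathrm{KL}(u\|\pi_{\rm init})-J(u,z)+F(z)$ to get
$$\Psi(z\oplus_sw)-(1-s\tau)\Psi(z)=s\tau\mathrm{KL}(u\|\pi_{\rm init})+sJ(w,u)+s\tau F(z)+\log\mathbb E_\mu e^{sg_w}.$$
By (1), the first two terms sum to $s\tau\mathbb E_w\log(u/\pi_{\rm init})$. Now substitute $\log(u/\pi_{\rm init})=\log(u/\mu)+Az-F(z)$. ∎

### B.2 A Uniform Deviation Bound

The batch serves both as the opponent and as the sample on which the step is evaluated. The next lemma controls this dependence.

**Lemma 3.** Let $b,\eta,\ell\ge1$, with $\ell\ge\log N$ and $N\ge\eta^4\ell$. Fix $h:\mathcal Y\to[-\frac12,\frac12]$ and $\psi:\mathbb R\to\mathbb R$ with $|\psi|,|\psi'|,|\psi''|\le1$. Let $\hat\mu$ be the empirical distribution of $N$ independent samples from $\mu$. With probability at least $1-e^{-\ell}$,
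$$Z:=\sup_{s,t,v}\Big|(\mathbb E_\mu-\mathbb E_{\hat\mu})\,\psi\big(s(A\hat\mu+h)+Av+t\big)\Big|\le Cb\sqrt{\ell/N}.$$
The supremum is over $s\in[0,\eta]$, $|t|\le\eta$, and signed measures $v$ on the sample with $\|v\|_1\le2b$.

We use two standard facts. Let $\sigma_i,\sigma_i'$ be independent uniform signs, and let $\|\cdot\|$ denote the $L^\ell$ norm of a random variable.

- *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). If each $\phi_i$ is 1-Lipschitz with $\phi_i(0)=0$, and $X\subset\mathbb R^N$ is bounded, then $\|\sup_{x\in X}|\sum_i\sigma_i\phi_i(x_i)|\|\le2\|\sup_{x\in X}|\sum_i\sigma_ix_i|\|$.
- *Decoupling* (de la Peña and Giné, 1999, Theorem 3.1.1). For a bounded family of matrices $B$, $\|\sup_B|\sum_{i\ne j}\sigma_i\sigma_jB_{ij}|\|\le C\|\sup_B|\sum_{i\ne j}\sigma_i\sigma'_jB_{ij}|\|$.

*Proof.* Put $\xi=\sqrt{\ell/N}$, so that $\eta^2\xi\le1$. By Markov's inequality, it suffices to show $\|Z\|\le Cb\xi$.

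Khintchine's inequality gives $\|N^{-1}\sum_i\sigma_ix_i\|\le C\xi$ when all $|x_i|\le1$. Since $\ell\ge\log N$, taking a maximum of $O(N)$ variables costs only a constant factor in $L^\ell$. Both statements also hold in $L^{2\ell}$.

*Symmetrization.* Let $(y_i)$ be the sample and $(y_i')$ an independent copy. By Jensen's inequality, we may replace $\mathbb E_\mu$ by the average over the copy. We also allow $v$ to be supported on both samples. Now swap $y_i$ and $y_i'$ according to $\sigma_i$, and condition on the $2N$ points. Let $\bar\mu$ be their empirical distribution, and set
$$d_i=(\mathbf 1_{y_i}-\mathbf 1_{y_i'})/(2N),\qquad d=\textstyle\sum_i\sigma_id_i.$$
The two swapped samples have empirical distributions $\bar\mu\pm d$. It therefore suffices to bound $\|\sup_{s,f}|\langle d,\psi(f+sAd)\rangle|\|$, where $f$ ranges over the functions $s(A\bar\mu+h)+Av+t$. This class does not depend on $\sigma$.

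*Claim.* If $\chi$ is 1-Lipschitz with $|\chi|\le1$, and $\omega$ is a fixed function bounded by 1 on the $2N$ points, then $\|\sup_f|\langle d,\omega\chi(f)\rangle|\|\le Cb\xi$.

To see this, round $s$ and $t$ down to integers and write $f=f_0+f_1$. There are $O(\eta^2)=O(N)$ choices of $f_0$. The remainder $f_1$ lies in $2b+2$ times the absolute convex hull of $2N+2$ functions bounded by 1: the constant $1$, the function $A\bar\mu+h$, and the functions $A(\cdot,y)$ for the $2N$ points $y$.

Fix $f_0$, and treat the points $y_i$ and $y_i'$ separately. The term $\omega\chi(f_0)$ contributes at most $C\xi$. Apply contraction to $\omega[\chi(f_0+f_1)-\chi(f_0)]$. The resulting linear supremum is attained at one of $O(N)$ vertices, so it contributes at most $Cb\xi$. Maximizing over $f_0$ proves the claim.

*Taylor expansion.* Let $m$ be the maximum of $|Ad|$ over the $2N$ points. Since $|Ad_i|\le1/(2N)$, we have $\|m\|\le C\xi$ and $\|m^2\|\le C\xi^2$. As $\|d\|_1\le1$,
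$$|\langle d,\psi(f+sAd)\rangle|\le|\langle d,\psi(f)\rangle|+\eta\,|\langle d,\psi'(f)Ad\rangle|+\eta^2m^2/2 .$$
The first term contributes $Cb\xi$ by the claim. The last contributes $C\eta^2\xi^2\le C\xi$.

The inner product in the middle term is $\sum_{i,j}\sigma_i\sigma_j\langle d_i,\psi'(f)Ad_j\rangle$. Its diagonal coefficients have absolute sum at most $1/N$. Decouple, and then restore the diagonal. This gives
$$\big\|\sup_f|\langle d,\psi'(f)Ad\rangle|\big\|\le C/N+C\big\|\sup_f|\langle d,\psi'(f)Ad'\rangle|\big\|,$$
where $(d',m')$ is an independent copy of $(d,m)$. Condition on $d'$ and apply the claim with $\omega=Ad'/m'$, the case $m'=0$ being trivial. The right side is then at most $Cb\xi^2$. Multiplying by $\eta\le1/\xi$ completes the proof. ∎

### B.3 Progress in One Round

**Proposition 1.** Let $0<r\le1\le b\le\ell$ and $\eta=b/r$. Suppose that
$$\tau\eta\le\tfrac12,\qquad \tau\ell\le r,\qquad \ell\ge\log N,\qquad N\ge C\eta^4\ell .$$
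Put $\gamma=Ce^{10b}\ell^{3/2}/\sqrt N$. With probability at least $1-CNe^{-\ell}$, the output $z^+$ of Algorithm 1 satisfies one of the following:

(i) $\Psi(z^+)\le\Psi(z)-r^2/2+\gamma$;

(ii) $z^+=z\oplus_\eta w$ and $\Psi(z^+)\le(1-\eta\tau)\Psi(z)+\gamma$.

*Proof.* Let $M=e^{10b}$. Fix a smooth $\psi_0\ge0$ that equals $e^t$ for $t\le0$ and vanishes for $t\ge1$. Then $\psi(t):=M\psi_0(t-10b)$ equals $e^t$ for $t\le10b$. Also let
$$\varphi(t)=\min\{t,M\}+M\max\{0,\log(t/M)\},$$
so that $0\le\varphi(t)\le t$ for $t>0$.

When line 3 is reached, define $\rho=e^{sg_w}/\mathbb E_{\hat\mu}e^{sg_w}$ on all of $\mathcal Y$. Then $w=\rho\hat\mu$ and $\mu'=\rho\mu/\mathbb E_\mu\rho$. Pinsker's inequality gives $\|w-\hat\mu\|_1\le2r$, so any two values of $A(w-\hat\mu)$ differ by at most $2r$.

**Good events.** The following hold together with probability at least $1-CNe^{-\ell}$. Statements about lines that are not reached are vacuous.

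(E1) *The quantities $|J(\mu,\hat\mu)|$ and $|\tau J(\hat\mu-\mu,z)|$ are at most $r/2$, and so is $|A(\hat\mu-\mu)(y)|$ for every $y$ drawn in either batch.*

Note that $Nr^2\ge C\eta^2\ell$. Hoeffding's inequality handles the first two quantities. It handles a point of the first batch after conditioning on that point, whose own contribution is at most $1/N$. Since $\mu'\le e^{2\eta}\mu$, a point of the second batch fails with probability at most $2e^{2\eta-Nr^2/2}\le e^{-\ell}$.

(E2) *Every $y$ drawn from $\nu\in\{\mu,\mu'\}$ satisfies $u(y)\le e^\ell\nu(y)$.* This follows from Markov's inequality, as $\mathbb E_\nu[u/\nu]=1$.

(E3) *If the second batch has no challenger, then challengers have $\mu'$-mass at most $\ell/N$.* Indeed, $(1-\ell/N)^N\le e^{-\ell}$.

(E4) *$\mathbb E_\mu\psi(\log\rho)\le\mathbb E_{\hat\mu}\psi(\log\rho)+CMb\sqrt{\ell/N}$.* Apply Lemma 3 to $\psi/(CM)$, with $h=-\tau Az$, $v=s(w-\hat\mu)$ and $t=-\log\mathbb E_{\hat\mu}e^{sg_w}$.

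(E5) *$\mathbb E_{\hat\mu}\varphi(\min\{u/\mu,e^\ell\})\le1+2M\ell\sqrt{\ell/N}$.* The summands lie in $[0,2M\ell]$ and have mean at most 1, so Hoeffding's inequality applies.

**Case 1: the round returns $z\oplus_r\mathbf 1_y$.** Let $a=g_\mu(y)-\mathbb E_\mu g_\mu$. Since
$$\hat a(y)-a=A(\hat\mu-\mu)(y)+\tau J(\hat\mu-\mu,z),$$
(E1) gives $a\ge7r$. By skew-symmetry, $\mathbb E_\mu g_{\mathbf 1_y}-g_{\mathbf 1_y}(y)=-a$. Hoeffding's lemma then yields
$$\log\mathbb E_\mu e^{rg_{\mathbf 1_y}}-rg_{\mathbf 1_y}(y)\le-ra+r^2/2 .$$

If $y$ came from the second batch, then (E1) also gives
$$g_w(y)-\mathbb E_\mu g_w=a+\big[A(w-\hat\mu)(y)-J(\mu,w-\hat\mu)\big]+A(\hat\mu-\mu)(y)-J(\mu,\hat\mu)\le a+3r .$$
By Jensen's inequality, $\log(\mu'(y)/\mu(y))\le\eta(a+3r)$. For either batch, (E2) now implies
$$\log(u(y)/\mu(y))\le\ell+\eta(a+3r).$$

Insert these bounds into Lemma 2, using $\tau\Psi\ge0$, $\tau\ell\le r$ and $\tau\eta\le\frac12$:
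$$\Psi(z^+)-\Psi(z)\le-ra+\frac{r^2}2+r^2+\frac r2(a+3r)=-\frac{ra}2+3r^2\le-\frac{r^2}2 .$$
So (i) holds.

**Case 2: the round returns $z\oplus_sw$.** Write $\kappa=\mathrm{KL}(w\|\hat\mu)=\mathbb E_w\log\rho$. By the definition of $\rho$,
$$\log\mathbb E_\mu e^{sg_w}-s\mathbb E_wg_w=\log\mathbb E_\mu\rho-\kappa .\tag{3}$$
Jensen's inequality gives $\log\rho\le s(g_w-\mathbb E_{\hat\mu}g_w)\le s(\hat a+2r)$. Hence $\rho\le M$ and $\psi(\log\rho)=\rho$ at every non-challenger. This includes the whole first batch, so $\mathbb E_{\hat\mu}\psi(\log\rho)=1$. By (E3) and (E4),
$$(1-\ell/N)\,\mathbb E_\mu\rho\le\mathbb E_\mu\big[\rho\,\mathbb 1\{\hat a\le8r\}\big]\le\mathbb E_\mu\psi(\log\rho)\le1+CMb\sqrt{\ell/N}.$$
Thus $\log\mathbb E_\mu\rho\le\gamma/2$.

For $0<x\le M$ and $t>0$,
$$x\log\frac tx=x\log\frac{\min\{t,M\}}x+x\max\Big\{0,\log\frac tM\Big\}\le\varphi(t)-x .$$
Apply this with $x=\rho$ and $t=u/\mu$. By (E2) and (E5),
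$$\mathbb E_w\log\frac u\mu=\kappa+\mathbb E_{\hat\mu}\Big[\rho\log\frac{u}{\mu\rho}\Big]\le\kappa+\gamma/2 .\tag{4}$$

Lemma 2, (3) and (4) give
$$\Psi(z^+)\le(1-s\tau)(\Psi(z)-\kappa)+\gamma.$$
If $s=\eta$, this implies (ii). Otherwise $\kappa=r^2$, and (i) follows from $s\tau\le\frac12$ and $\tau\Psi\ge0$. ∎

### B.4 Proofs of the Upper Bounds

**Proof of Theorem 2.** Set $\ell=3\log N$ and $b=1+(\log N)/100$. Start with $\Delta=D$. While $\Delta>\delta$, run a round with
$$r=\max\{(b\tau\Delta)^{1/3},\ \tau\ell\},\qquad\eta=b/r,$$
and then replace $\Delta$ by $(1-\theta/4)\Delta$, where $\theta=\eta\tau$.

We first check the hypotheses of Proposition 1. The conditions $D\ge3$ and $\tau D\log N\le1$ give $r\le1$. Also $\tau\ell\le r$ and $\theta\le b/\ell\le\frac12$. By the lower bound on $N$,
$$r^2\ \ge\ \theta\Delta=\min\{(b\tau\Delta)^{2/3},\ (b/\ell)\Delta\}\ \ge\ N^{-1/3}.$$
Hence $\eta^4\ell=O(N^{2/3}\log^5N)$, while $\gamma=O(N^{-2/5}\log^{3/2}N)$. Since $N$ exceeds a large absolute constant, the proposition applies and $\gamma\le\theta\Delta/4$.

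Initially $\Psi(0)\le D$. If $\Psi(z)\le\Delta$, both alternatives of the proposition give $\Psi(z^+)\le(1-\theta/4)\Delta$. So $\Psi(z)\le\delta$ at termination, provided that no round fails.

It remains to count rounds. While $(b\tau\Delta)^{1/3}\ge\tau\ell$, each round lowers $\Delta^{1/3}$ by at least
$$\theta\Delta^{1/3}/12=(b\tau)^{2/3}/12.$$
Afterwards $\Delta\le\tau^2\ell^3/b\le300$ and $\theta=b/\ell\ge1/300$, so $O(1+\log(1/\delta))$ rounds remain. This is the stated bound. It is $O(\sqrt N)$, so the total failure probability is $O(N^{3/2}e^{-\ell})\le1/N$. ∎

**Proof of Theorem 3.** Take $b=1$, $\ell=C_1\log(2D/\varepsilon)$ and $N_0=\lceil C_2\varepsilon^{-4/3}\ell^3\rceil$. Choose $C_2$ so that $N_0\ge C\eta^4\ell$ and $\gamma\le r^2/4$. Then choose $C_1$ so that $\ell\ge\log N_0$ and the failure probabilities sum to at most $0.1$.

Since $\varepsilon\eta=r^2$ and $|z|$ never decreases, both alternatives of Proposition 1 lower $F(z)-\varepsilon|z|$ by at least $r^2/4$. At the end, $F(z)\le\varepsilon|z|-D$, and in particular $z\ne0$. If $\mathrm{KL}(\pi\|\pi_{\rm init})\le D$, then
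$$J(\pi,z)=\mathrm{KL}(\pi\|\pi_{\rm init})+F(z)-\mathrm{KL}(\pi\|\pi_z)\le\varepsilon|z|.\qquad∎$$

**Proof of Theorem 1.** For (a), put $\tau=\varepsilon/(2D)$ and $\delta=\varepsilon^2/2$. Since $J(\pi^\star,u)\ge0$, equation (2) gives $\mathrm{KL}(u\|\pi_{\rm init})\le D$. The assumed range of $N$ forces $D\ge C$ and implies the other hypotheses of Theorem 2.

The number of calls is $O(D/(\varepsilon\log N)^{2/3}+\log(1/\varepsilon))$. The second term is absorbed, because $\log(1/\varepsilon)\le\log N\le D$ and $\varepsilon\log N\le1$. By (2) and Pinsker's inequality, every $\pi$ with $\mathrm{KL}(\pi\|\pi_{\rm init})\le D$ satisfies
$$J(\pi,\pi_z)\le J(\pi,u)+\tfrac12\|u-\pi_z\|_1\le\tau D+\varepsilon/2=\varepsilon.$$

For (b), apply Theorem 3 and collect each batch with $\lceil N_0/N\rceil$ calls.

Both lower bounds follow from Theorem 4. In (a), note that $\log N\le\log(ND/\varepsilon)\le\frac76\log N$. ∎

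## C Proof of Theorem 4

### C.1 The Hard Instances

The construction has integer parameters $k,L\ge1$ and $m\ge0$, each of size $e^{O(\ell)}$. With $h=64\varepsilon(k+1)$, they will satisfy
$$h\le1,\qquad(kL+1)h^2\le D/4.\tag{5}$$

**Preferences.** Let $V=\{\pm1,\dots,\pm n\}$ be a set of *literals*, with $n$ sufficiently large, and let $a_0=1$. There are two kinds of responses:

- *Assignments* are vectors $\sigma\in\{\pm1\}^n$, extended to $V$ by $\sigma_{-a}=-\sigma_a$.
- *Constraints* are the pairs $(a,a')\in V^2$, together with one extra response $e_0$.

Two responses of the same kind tie. The remaining payoffs are determined by skew-symmetry and
$$A((a,a'),\sigma)=\frac{\sigma_a-\sigma_{a'}}8-4\varepsilon,\qquad A(e_0,\sigma)=\frac{h-\sigma_{a_0}}8-4\varepsilon .$$

**Initial policy.** We generate weighted *items*, each of which is a response, and let $\pi_{\rm init}$ be proportional to the weights. All random choices are independent.

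- There are $K=\lceil e^{D/2}\rceil$ uniformly random assignments, and there is the item $e_0$. Each has weight 1.
- For $i=1,\dots,k$, *group $i$* consists of $L$ constraints $(a_{i-1},a_{i,j})$, where $j=1,\dots,L$ and $a_{i,j}$ is uniform in $V$. Set $a_i=a_{i,1}$, and let $e_i$ be the item with $j=1$.
- There are $m$ *decoys*, each uniform in $V^2$.

Each group item and each decoy has weight $e^{-U}$, with its own $U$ uniform on $[0,D/4]$. Since $D\ge C\ell$, the total weight is at most $e^{3D/4}$. Hence $\pi_{\rm init}\ge e^{-D}$ on its support, and every policy in $\Pi$ is an admissible competitor.

Call the instance *good* if some $p\in\Pi$, supported on assignments, has $Ap(e)\le-2\varepsilon$ for every constraint $e$ in the support.

**Lemma 4.** The instance is good with probability at least $0.98$.

*Proof.* For large $n$, with probability at least $0.99$ the literals $a_0$, $a_{i,j}$ and all decoy endpoints have distinct absolute values. Condition on such literals, and let
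$$f(\sigma)=(1+h\sigma_{a_0})\prod_{i,j}(1+h\sigma_{a_{i,j}})\ge0 .$$
For uniform $\sigma$, we have $\mathbb Ef=1$, and $\mathbb Ef^2\le e^{D/4}$ by (5). Under the density $f$, the coordinates $\sigma_{a_0}$ and $\sigma_{a_{i,j}}$ have mean $h$, and decoy coordinates have mean 0. So $f(\sigma)(A(e,\sigma)+2\varepsilon)$ has mean $-2\varepsilon$ for every constraint $e$ in the support.

By Chebyshev's inequality, its sum over the $K$ assignments is negative except with probability $e^{-D/4}/\varepsilon^2$. A union bound over the $e^{O(\ell)}$ constraints costs at most $0.01$. Take $p$ proportional to $f$ on the $K$ assignments. ∎

For an output $\hat\pi$, let $q$ be its conditional distribution on assignments. If it gives them no mass, let $q$ be uniform on the $K$ assignments.

**Lemma 5.** On a good instance, an $(\varepsilon,D)$-Nash output has $\mathbb E_q\sigma_{a_k}>0$.

*Proof.* Let $\alpha$ be the mass of $\hat\pi$ on constraints. Then $J(p,\hat\pi)\ge2\varepsilon\alpha$, so $\alpha\le\frac12$. Let $p'$ be uniform on $e_0,\dots,e_k$. The payoffs telescope:
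$$J(p',\hat\pi)=(1-\alpha)\Big(4\varepsilon-\frac{\mathbb E_q\sigma_{a_k}}{8(k+1)}\Big).$$
This is at least $2\varepsilon$ if $\mathbb E_q\sigma_{a_k}\le0$. ∎

### C.2 The Last Constraint Must Be Sampled

Fix the internal randomness of the algorithm. Regard each sample as an item, drawn with probability proportional to its weight times $e^g$. The algorithm sees only the corresponding response. A *history* lists the items drawn so far. To *delete* a set $S$ of items means to run the same algorithm with $S$ removed from $\pi_{\rm init}$.

Deletion only decreases normalizing constants, which gives the following.

**Deletion principle.** Fix all items. A history that avoids $S$ is at least as likely when $S$ is deleted. After that history the algorithm makes the same call, and each item outside $S$ is at least as likely to be drawn in it.

Let $t_i$ be the first call that draws $e_i$, with $t_i=\infty$ if there is none. Set $t_0=0$.

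**Lemma 6.** The success probability is at most $0.52+\Pr(t_k\le T)$.

*Proof.* For both kinds of output, $q$ is determined by the observed responses and the $K$ assignments. By the deletion principle, $\Pr(t_k=\infty,\ \mathbb E_q\sigma_{a_k}>0)$ is at most the probability that $\mathbb E_q\sigma_{a_k}>0$ when $e_k$ is deleted.

In that run, $a_k$ is uniform in $V$ and independent of $q$. Since $\sigma_{-a}=-\sigma_a$, this probability is at most $\frac12$. Now apply Lemmas 4 and 5. ∎

For each of the two bounds in Theorem 4, it remains to choose parameters with $\Pr(t_k\le T)\le0.05$. Averaging then gives a fixed instance with success probability at most $0.57$.

### C.3 The Bound on Samples

Take $k=1$, $m=0$ and $L=\lfloor D/(8h^2)\rfloor$. Then (5) holds and $L=\Theta(D/\varepsilon^2)$. The $L$ items of group 1 are exchangeable, and at most $NT$ of them are drawn. Therefore $\Pr(t_1\le T)\le NT/L\le0.05$ whenever $T\le cD/(N\varepsilon^2)$.

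### C.4 The Bound on Calls

Take
$$k=\Big\lfloor2^{-7}\min\{(\ell/\varepsilon^2)^{1/3},\,1/\varepsilon\}\Big\rfloor,\qquad L=\Big\lfloor\frac D{4\ell}\Big\rfloor,\qquad m=100k^2L^2N.$$
The hypotheses give $k\ge1$ and $L\ge100$. Condition (5) holds because $h\le128\varepsilon k\le1$ and
$$(kL+1)h^2\le2^{15}k^3\varepsilon^2L\le\ell L\le D/4.$$
Put $Q=\lfloor L/100\rfloor$ and assume $T\le kQ/2$. This threshold has order $D/\max\{(\varepsilon\ell)^{2/3},\varepsilon\ell\}$, as required.

Call a draw from group $i$ *premature* if it occurs in a call $t\le t_{i-1}$. Let $\mathcal E$ be the event that no draw is premature.

**Lemma 7.** $\Pr(\mathcal E)\ge0.99$.

*Proof.* Consider the first call with a premature draw, say of an item $e$ in group $i\ge2$. The preceding history does not contain $e_{i-1}$. It has no premature draws, so by induction it contains no item from groups $i,\dots,k$.

Delete $e_{i-1}$ and all items of groups $i,\dots,k$ except $e$. By the deletion principle, the probability of this event for a given $e$ is at most the probability that the new run ever draws $e$.

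Among the remaining items, the random variable $a_{i-1}$ enters only $e$. Thus $e$ is an independent uniform pair with the weight distribution of a decoy, and it is exchangeable with the $m$ decoys. It is drawn with probability at most $NT/(m+1)$. Sum over the at most $kL$ choices of $e$. ∎

**Lemma 8.** Let $\mathcal F_i$ be the event that $t_{i-1}<t_i\le\min\{T,\,t_{i-1}+Q\}$. Then $\Pr(\mathcal F_i\cap\mathcal E)\le2Q/L$.

*Proof.* On $\mathcal F_i\cap\mathcal E$, the history through call $t_i$ avoids groups $i+1,\dots,k$. It therefore suffices to bound $\Pr(\mathcal F_i)$ with those groups deleted. In that run, the items of group $i$ are exchangeable.

In a call with reward $g$, define the *score* of an item as its reward minus its $U$. An item *leads* if its score strictly exceeds that of every other item in group $i$. Fix $j\in\{1,\dots,Q\}$ and consider call $t_{i-1}+j$, if it occurs. By exchangeability, $e_i$ leads in this call with probability at most $1/L$.

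Next we bound the probability that $e_i$ is first drawn in this call without leading. Let $G$ be the largest score among the other items of group $i$, minus the score of $e_i$. Given the items and the preceding history, the call draws $e_i$ with probability at most $\min\{1,Ne^{-G}\}$. That history avoids $e_i$. By the deletion principle, the probability in question is at most
$$\mathbb E\big[\mathbb 1\{\text{the call occurs},\ G\ge0\}\min\{1,Ne^{-G}\}\big],$$
where the history is generated with $e_i$ deleted as well.

This history is independent of the weight of $e_i$. Conditionally on everything else, $G$ is therefore uniform on an interval of length $D/4$. The expectation is at most
$$\frac4D\int_0^\infty\min\{1,Ne^{-x}\}\,dx=\frac{4(1+\log N)}D\le\frac{4\ell}D\le\frac1L .$$
Hence $t_i=t_{i-1}+j\le T$ has probability at most $2/L$. Sum over $j$. ∎

On $\mathcal E\cap\{t_k\le T\}$ we have $t_0<t_1<\dots<t_k\le kQ/2$, so at least $k/2$ of the events $\mathcal F_i$ occur. By Lemma 8 and Markov's inequality, this has probability at most $4Q/L\le0.04$. Together with Lemma 7, we get $\Pr(t_k\le T)\le0.05$. This proves Theorem 4. ∎

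## D Limitations

**What is counted.** We count Prox calls and sampled responses. We do not model the nonconvex training inside a call. SEAL uses exact values of $\mathbb P$, makes order $N^2$ comparisons within each batch, and evaluates rewards against a pool of up to $NT$ responses. The analysis is for a fixed instruction and does not address generalization across instructions.

**Scope of the guarantees.** The results are theoretical, and neither the constants nor the exponent 6 in Theorem 1(a) is optimized. The near-optimal sample count is proved for the pool lottery, while the last-iterate guarantee uses larger batches. Our regularization shrinks with $\varepsilon$, so we do not obtain a rate for COMAL with fixed regularization.
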